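\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{Smooth Separable NMF under Arbitrarily Large\\ Low-Rank Random Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth separable nonnegative matrix factorization (NMF) assumes that every basis vector is represented by many pure data points. It is motivated by the variability of the basis vectors. Its existing guarantees, however, count variability as noise and need it to be small. We study a model in which each of the $r$ basis vectors varies at random, with arbitrary amplitude, in an unknown affine subspace of dimension at most $k$. Each subspace is at distance at least $\kappa$ from the affine hull of the others. The variability is independent across the $n$ data points, the convex mixing weights are arbitrary, and adversarial noise of known size $\epsilon$ is added. Suppose that each basis vector has at least $p\ge C(d\log n)^2$ pure points, where $d$ bounds the dimension of the noiseless data. For Gaussian variability, a sequence of linear programs finds $r$ and an almost pure representative of every basis vector whenever $\epsilon\le c\kappa\log p/\log n$. If $k=O(\log p)$, it runs in polynomial time and recovers the weights with mean error $O\big(\frac{\epsilon\log n}{\kappa\log p}\big)$. For symmetric log-concave variability and bounded $k$, the same holds with $p/n$ in place of $\log p/\log n$. Both noise levels are optimal up to constants in the worst case over the model, and for $p=1$ recovery is impossible even without noise. A statistical query lower bound indicates that the logarithmic limit on $k$ is also needed when $p=n^\alpha$ with $0<\alpha<1$.
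\end{abstract}

\section{Introduction}

Given $M\in\R^{m\times n}$, nonnegative matrix factorization (NMF) looks for $r$ basis vectors, the columns of $W$, and weights $H\ge0$ with $M\approx WH$. In hyperspectral unmixing, the columns of $M$ are pixels, those of $W$ are the signatures of the materials, and $H$ contains the abundances. We use this vocabulary throughout.

The problem is tractable under separability, that is, when each material has a pure pixel~\cite{AGKM}. Smooth separable NMF (SSNMF) asks for many pure pixels per material~\cite{BK,NGK}. One of its main motivations is that the signature of a material changes from pixel to pixel~\cite{Borsoi}. Pan, Leplat, Ng and Gillis~\cite{PLNG} gave a convex model for SSNMF that is designed to find the rank and all pure pixels. They point out that their noise bound is no better than the one for a single pure pixel. Moreover, their analysis includes the variability in the noise, so it must be much smaller than the separation between materials.

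This leaves a basic question open. Do many pure pixels only reduce the variance of an estimate that separability already provides, or do they allow one to solve problems that are otherwise unsolvable? We show that they allow one to remove low-rank variability of any amplitude, which one pure pixel cannot do. We also determine how the admissible noise grows with their number.

\paragraph{Contribution and outline}
Let each signature vary randomly in an unknown affine subspace of dimension at most $k$. Let $\kappa$ be the separation of these subspaces, $\epsilon$ the level of the remaining noise, and $d$ a bound on the dimension of the noiseless data. Suppose that each material has at least $p\ge C(d\log n)^2$ pure pixels. The other abundances are arbitrary convex weights.
\begin{enumerate}
\item For Gaussian variability and $\epsilon\le c\kappa\log p/\log n$, linear programming recovers $r$ and an almost pure combination of pixels for each material (Theorem~\ref{th:main}). For $k=O(\log p)$, the time is polynomial and the mean abundance error is $O(\frac{\epsilon\log n}{\kappa\log p})$. The amplitude of the variability appears in none of these bounds.
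\item If moreover $p\ge n^\alpha$ for a fixed $\alpha>0$ and $k=O(\log n)$, every abundance is recovered within $O(\epsilon/\kappa)$. If mixed pixels have abundances at most $\beta<1$, all pure pixels are identified for $\epsilon\le c\kappa(1-\beta)$ (Corollary~\ref{cor:exact}). These orders are optimal even without variability.
\item For symmetric log-concave variability and bounded $k$, the first result holds with $p/n$ in place of $\log p/\log n$.
\item Both noise levels are optimal up to constants (Theorem~\ref{th:noise}). For $p=n^\alpha$ with $\alpha<1$, and $k\le n^{\alpha/3}$, statistical query algorithms with inverse-polynomial tolerance need $2^{\Omega(k)}/\mathrm{poly}(n)$ queries (Theorem~\ref{th:sq}). Both lower bounds use variability that is shared by the materials.
\end{enumerate}

Section~\ref{sec:model} presents the model and earlier work. Section~\ref{sec:convex} gives the algorithm and analyzes it under deterministic conditions. Section~\ref{sec:random} verifies these conditions for random variability, and Section~\ref{sec:lower} proves the lower bounds.

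\paragraph{Notation}
We write $m_j=M(:,j)$, $w_t=W(:,t)$ and $\|N\|_1=\max_j\|N(:,j)\|_1$. Distances are in the $\ell_1$ norm. For an affine function $\varphi(y)=u^\top y+c$, we let $|\varphi|=\|u\|_\infty$ be its Lipschitz constant. The $t$th unit vector is $e_t$, the probability simplex in $\R^n$ is $\Delta$, and $\Delta_q=\{x\in\Delta: \|x\|_\infty\le1/q\}$. The standard Gaussian upper tail is $\bar\Phi$. Logarithms are natural.

\section{Smooth Separable NMF with Variability}\label{sec:model}

In this section, we describe the model and compare it with the settings in which guarantees are known.

\begin{assumption}\label{as:model}
The columns of $M$ are $m_j=a_j+N(:,j)$, with
\[
a_j=\sum_{t=1}^r H(t,j)\,(w_t+B_t\xi_{t,j}),\qquad r\ge2,
\]
where
\begin{itemize}
\item $H\ge0$ is column stochastic, and $\cS_t=\{j:H(:,j)=e_t\}$ has $p_t\ge p$ elements for every $t$;
\item $B_t\in\R^{m\times k_t}$ and $\xi_{t,j}\in\R^{k_t}$, with $0\le k_t\le k$ and $1\le k\le m$;
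\item $\|N\|_1\le\epsilon$.
\end{itemize}
\end{assumption}

For $B_t=0$ this is the model of~\cite{PLNG}. As there, $W$ need not be nonnegative. The signatures of material $t$ lie in $F_t=w_t+\mathrm{range}(B_t)$, and we define
\[
\kappa=\min_t\ \dist\Big(F_t,\ \aff\bigcup_{s\ne t}F_s\Big).
\]
This quantity does not change when the $B_t$ are multiplied by nonzero scalars. Without variability it is the smallest height of the simplex $\conv(W)$. (The parameter of the same name in~\cite{PLNG} uses the conic hull.) We assume $\kappa>0$. Otherwise, a noiseless pixel can be compatible with two abundance vectors even when the $F_t$ are known.

Let $d\ge k$ be a bound on the dimension of $\aff\bigcup_tF_t$. One can take $d=m$ or $d=r(k+1)$.

\begin{assumption}\label{as:random}
The matrices $W,H,B_t$ are fixed. The stacked vectors $\xi_j=(\xi_{1,j},\dots,\xi_{r,j})$, $j=1,\dots,n$, are independent, and every $\xi_{t,j}$ has identity covariance. Either
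\begin{itemize}
\item[\rm(G)] each $\xi_j$ is a centered Gaussian vector, or
\item[\rm(LC)] each $\xi_j$ has a log-concave law that is symmetric about the origin.
\end{itemize}
These laws may be degenerate. The noise $N$ may depend on everything else.
\end{assumption}

Within a pixel, the materials may be correlated in any way. Independent Gaussian signatures give the normal compositional model~\cite{Eches}. Taking all $B_t\xi_{t,j}$ equal gives an additive disturbance of unknown covariance, which we call \emph{shared} variability. A covariance that is only approximately of low rank is covered by moving its small eigendirections into $N$.

\subsection{Guarantees that count variability as noise}

Robustness results for separable NMF, such as~\cite{AGKM,GL,BG}, need every column of $M-WH$ to be small compared with the separation of the $w_t$. The same holds for~\cite[Theorems~3 and~4]{PLNG}. The latent simplex and latent polytope algorithms of~\cite{BK,BKK} need this only for $\|M-WH\|_2/\sqrt p$. But the pure pixels alone make this ratio at least of the order of the largest standard deviation of a signature. Hence none of these results applies once that standard deviation exceeds the separation.

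\subsection{Models of variability}

Many estimation methods have been built on pixel-dependent signatures; see~\cite{Eches,TDT} and the survey~\cite{Borsoi}. We know of no recovery guarantee for them that allows both arbitrary abundances and variability of arbitrary amplitude. For shared Gaussian variability, finding the directions that carry the abundances is a non-Gaussian component analysis problem. It can be approached through cumulants when these are nondegenerate; see, e.g.,~\cite[Section~11.4]{DD}.

Geometrically, the closest work is that of Ge and Zou~\cite{GZ}, who locate a face of a simplex from a data point in its relative interior. We borrow this idea. Their robust guarantee assumes that every subspace close to many data points nearly contains one of the faces sought. Here $H$ is arbitrary and mixed pixels may far outnumber pure ones, so a mixed region can be thinner and more populated than a pure one. The main task is to tell the two apart.

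\section{Convex Model and Recovery Guarantees}\label{sec:convex}

Under large variability, the $w_t$ are not vertices of the hull of the data, and many vertices of that hull are mixed pixels. We therefore look for points that lie near the boundary of the hull and are also averages of many pixels.

\subsection{A convex model and its postprocessing}

The parameters are $\epsilon$ and positive integers $q,L,\ell$. Let $M_\ell$ be the matrix whose columns are all averages of $\ell$ distinct columns of $M$, so that $M_1=M$. We solve the self-dictionary problem
\begin{equation}\label{eq:model}
\min_X\ \sum_J\|M_\ell(:,J)-MX(:,J)\|_1\quad\text{such that}\quad X(:,J)\in\Delta_q\ \text{ for all }J.
\end{equation}
The constraint spreads the weights, as the quadratic objective of~\cite{PLNG} does. The set $M\Delta_q$ is the smoothed polytope of~\cite{BK}. The columns of $MX$ are the \emph{candidates}. A candidate $z=Mx$ is stored with its weights $x$, and we write $h(z)=Hx$ for its unknown abundance vector.

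Define two polyhedral sets of affine functions,
\[
\cP=\{\varphi:\ \varphi(m_j)\ge2\epsilon|\varphi|\text{ for all }j\},\qquad
\cF=\{f:\ f\in\cP,\ 1-f\in\cP\}.
\]
Set $\eta=1/200$ and $\gamma=1500L$, and write
\[
z\preceq z'\quad\iff\quad\varphi(z)\le\gamma\,\varphi(z')\ \text{ for all }\varphi\in\cP.
\]
This relation can be tested by a linear program (LP). It says that $z'$ is a mixture of $z$, with weight $1/\gamma$, and of a point within $2\epsilon$ of $\conv(M)$. It is a geometric form of the mixture proportion of~\cite{BLS}. Finally, for a set $\cK$ of candidates and $\varphi\in\cP$, let
\[
\omega_\cK(\varphi)=\min\Big\{\sum_{z\in\cK}\varphi_z(z):\ \varphi_z\in\cP,\ \sum_{z\in\cK}\varphi_z=\varphi\Big\}.
\]

\paragraph{Algorithm 1} The input is $M,\epsilon,q,L,\ell$.
\begin{enumerate}
\item Compute the candidates from~\eqref{eq:model}.
\item For each candidate $z$, let $T(z)$ be the set of candidates $z'$ with $z\not\preceq z'$. \emph{Keep} $z$ if some $f\in\cF$ satisfies
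\[
f(z)\ge1-1/\gamma\qquad\text{and}\qquad f(z')\le3\eta\ \text{ for all }z'\in T(z).
\]
Store one such $f$, the \emph{certificate} of $z$.
\item While some kept candidate $z$ belongs to no class, take its certificate $f$ and create the class $\{z'\text{ kept}:f(z')>1/2\}$. Store the weights of $z$ as a column of $\widehat X$. Call the classes $\cK_1,\cK_2,\dots$
\item For each class $t$, let $\widehat f_t$ minimize $\max\{\omega_{\cK_t}(1-f),\ \max_{s\ne t}\omega_{\cK_s}(f)\}$ over $f\in\cF$. Set $\widehat H(t,j)=\widehat f_t(m_j)$.
\end{enumerate}

Step~2 is modeled on the robust loner test of~\cite{AGKM}, with $\preceq$ in place of proximity. The algorithm solves $n^{O(\ell)}$ LPs of size $n^{O(\ell)}\mathrm{poly}(m)$. It uses neither $r$, nor $\kappa$, nor the individual $p_t$, nor the $B_t$.

\subsection{Recovery guarantees}

Let $A=[a_1,\dots,a_n]$ and $b_j=WH(:,j)$. We use three conditions on the noiseless data, with a further parameter $\rho>0$.
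\begin{itemize}
\item[(C1)] For every affine $\varphi$ that is nonnegative on all $a_j$, all but at most $\eta q$ indices $j$ satisfy
$\varphi(b_j)/L\le\varphi(a_j)\le2\varphi(b_j)$.
\item[(C2)] For every $t$ and every $\xi$ with $\|\xi\|_2\le\rho$, we have $w_t+B_t\xi\in A\Delta_q$.
\item[(C3)] For every $t$, there is $J_t\subseteq\cS_t$ with $|J_t|=\ell$ and $\|\frac1\ell\sum_{j\in J_t}\xi_{t,j}\|_2\le\rho/2$.
\end{itemize}
Condition (C1) says that variability cannot press many pixels against a supporting hyperplane. The proof has the following steps.
\begin{itemize}
\item Lemma~\ref{lem:anchor}: each material has a candidate that behaves like $w_t$.
\item Lemma~\ref{lem:smooth}: every candidate can be compared with the $w_t$ that it contains.
\item Lemma~\ref{lem:keep}: kept candidates are almost pure, and their certificates classify them.
\item Theorem~\ref{th:det}: the classes determine the abundances.
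\end{itemize}
Throughout this subsection, Assumption~\ref{as:model} and (C1)--(C3) hold, and $\tau=6\epsilon/\kappa$.

We start with three observations. For $\varphi\in\cP$ and $x\in\Delta$, we have $\varphi(Mx)\ge2\epsilon|\varphi|$ and $|\varphi(Mx)-\varphi(Ax)|\le\epsilon|\varphi|$. Hence
\begin{equation}\label{eq:noise}
\varphi(Ax)\ge\epsilon|\varphi|,\qquad \tfrac23\varphi(Ax)\le\varphi(Mx)\le2\varphi(Ax).
\end{equation}
In particular, (C1) applies to every $\varphi\in\cP$. Next, apply the first inequality to the points $w_t$ and $w_t\pm\rho B_t\xi/\|\xi\|_2$ given by (C2). For all $\varphi\in\cP$ and all $\xi$, we obtain
\begin{equation}\label{eq:var}
\varphi(w_t)\ge\epsilon|\varphi|,\qquad |\varphi(w_t+B_t\xi)-\varphi(w_t)|\le\varphi(w_t)\,\|\xi\|_2/\rho.
\end{equation}
Finally, by the definition of $\kappa$ and duality, there is an affine $g_t$ with $|g_t|\le1/\kappa$ that equals $1$ on $F_t$ and $0$ on the other $F_s$. Thus $g_t(a_j)=H(t,j)$, and $g_t(m_j)$ is within $\epsilon/\kappa$ of this value. The function $f_t=(g_t+\tau/2)/(1+\tau)$ therefore satisfies
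\begin{equation}\label{eq:true}
f_t\in\cF,\qquad |f_t(m_j)-H(t,j)|+2\epsilon|f_t|\le\tau\ \text{ for all }j.
\end{equation}
By averaging, $|f_t(z)-h_t(z)|\le\tau$ for every candidate $z$.

\begin{lemma}\label{lem:anchor}
Let $y_t$ be the candidate indexed by $J_t$. Then $f_t(y_t)\ge1-\tau$, $f_s(y_t)\le\tau$ for $s\neq t$, and
\[
\varphi(w_t)/5\le\varphi(y_t)\le5\varphi(w_t)\quad\text{for all }\varphi\in\cP.
\]
\end{lemma}
\begin{proof}
Let $\bar m$ and $\bar a$ be the averages of $m_j$ and $a_j$ over $J_t$. By (C2) and (C3), $\bar a=Ax$ for some $x\in\Delta_q$, and $\|\bar m-Mx\|_1\le2\epsilon$. Problem~\eqref{eq:model} decouples over the columns, so $\|y_t-\bar m\|_1\le2\epsilon$. The first two claims now follow from~\eqref{eq:true}.

We also have $\|y_t-\bar a\|_1\le3\epsilon$, and~\eqref{eq:var} gives $\frac12\varphi(w_t)\le\varphi(\bar a)\le\frac32\varphi(w_t)$. Hence $\varphi(y_t)\le\frac32\varphi(w_t)+3\epsilon|\varphi|\le5\varphi(w_t)$. Since $2\epsilon|\varphi|\le\varphi(y_t)$, we also get $\varphi(w_t)\le2\varphi(y_t)+6\epsilon|\varphi|\le5\varphi(y_t)$.
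\end{proof}

\begin{lemma}\label{lem:smooth}
For every candidate $z$, every $t$, every $\varphi\in\cP$ and every $f\in\cF$,
\begin{itemize}
\item[\rm(a)] $\min_s\varphi(w_s)\le2L\,\varphi(z)$;
\item[\rm(b)] $(h_t(z)-\eta)\,\varphi(w_t)\le\frac32L\,\varphi(z)$;
\item[\rm(c)] $f(z)\le4f(w_t)+4(1-h_t(z))+\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $z=Mx$, and let $I$ be the set of indices that satisfy the inequalities of (C1) for $\varphi$. Since $x\in\Delta_q$, the weight of $x$ outside $I$ is at most $\eta$. Put $h'=\sum_{j\in I}x_jH(:,j)$. By~\eqref{eq:noise} and (C1),
\[
\tfrac32\varphi(z)\ge\sum_{j\in I}x_j\varphi(a_j)\ge\frac1L\sum_{j\in I}x_j\varphi(b_j)=\frac1L\sum_sh'_s\varphi(w_s).
\]
All terms are nonnegative, $\sum_sh'_s\ge1-\eta$, and $h'_t\ge h_t(z)-\eta$. This proves (a) and (b).

For (c), define $I$ with $f$ in place of $\varphi$. For $j\in I$ we have $f(m_j)\le2f(a_j)\le4f(b_j)$, and for the other indices $f(m_j)\le1$. Since $0\le f(w_s)\le1$ for all $s$ by~\eqref{eq:var}, we get $f(z)\le4\sum_sh_s(z)f(w_s)+\eta$, and (c) follows.
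\end{proof}

\begin{lemma}\label{lem:keep}
Assume $(\gamma+1)\tau\le\eta$. Every kept candidate $z$ has a unique \emph{label} $t$ with $h_t(z)\ge1-(\gamma+1)\tau$. Each $y_t$ is kept and has label $t$. If $f$ is the certificate of $z$ and $z'$ is kept, then $f(z')>1/2$ if and only if $z$ and $z'$ have the same label.
\end{lemma}
\begin{proof}
If a candidate $z'$ has $h_t(z')\ge2\eta$, then Lemmas~\ref{lem:anchor} and~\ref{lem:smooth}(b) give
\[
\varphi(y_t)\le5\varphi(w_t)\le\frac{15L}{2\eta}\varphi(z')=\gamma\varphi(z')\quad\text{for all }\varphi\in\cP,
\]
that is, $y_t\preceq z'$. Hence every $z'\in T(y_t)$ has $f_t(z')\le2\eta+\tau\le3\eta$. Also $f_t(y_t)\ge1-\tau\ge1-1/\gamma$. So $y_t$ is kept, and $h_t(y_t)\ge1-2\tau$.

For any candidate $z$ and any $s$, taking $\varphi=1-f_s$ in the definition of $\preceq$ shows that
\begin{equation}\label{eq:pure}
z\preceq y_s\quad\Longrightarrow\quad h_s(z)\ge f_s(z)-\tau\ge1-(\gamma+1)\tau.
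\end{equation}
The right-hand side exceeds $1/2$, so the conclusion holds for at most one $s$.

Now let $z$ be kept, with certificate $f$. Lemma~\ref{lem:smooth}(a), applied to $1-f$, yields a $t$ with $1-f(w_t)\le2L/\gamma=1/750$. By Lemma~\ref{lem:anchor}, $f(y_t)\ge1-1/150>3\eta$. Hence $y_t\notin T(z)$, and $z$ has label $t$ by~\eqref{eq:pure}. For $s\ne t$, uniqueness in~\eqref{eq:pure} gives $y_s\in T(z)$, so $f(w_s)\le5f(y_s)\le15\eta$.

Let $z'$ be kept. If its label is $s\ne t$, Lemma~\ref{lem:smooth}(c) gives $f(z')\le65\eta<1/2$. If its label is $t$, the same inequality for $1-f$ gives $1-f(z')\le4/750+5\eta<1/2$.
\end{proof}

\begin{theorem}\label{th:det}
Let Assumption~\ref{as:model} and {\rm(C1)--(C3)} hold, with $\kappa>0$ and $\epsilon\le\kappa/(2\cdot10^6L)$. Then Algorithm~1 creates exactly $r$ classes. After renumbering them, for all $t$ and $j$,
\[
(H\widehat X)(t,t)\ge1-10^4\,\frac{L\epsilon}\kappa,\qquad
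|\widehat H(t,j)-H(t,j)|\le12\Big(2+\frac{R_j}\rho\Big)\frac{L\epsilon}\kappa,
\]
where $R_j=\sum_sH(s,j)\|\xi_{s,j}\|_2$.
\end{theorem}
\begin{proof}
We have $(\gamma+1)\tau\le10^4L\epsilon/\kappa\le\eta$. By Lemma~\ref{lem:keep}, the classes are exactly the $r$ sets of kept candidates with a common label. This gives the first bound.

For $z\in\cK_s$ and $\varphi\in\cP$, Lemma~\ref{lem:smooth}(b) gives $\varphi(w_s)\le2L\varphi(z)$. Summing this over a decomposition $\varphi=\sum_z\varphi_z$ gives the first inequality below. The second holds because $y_s\in\cK_s$:
\[
\varphi(w_s)/(2L)\le\omega_{\cK_s}(\varphi)\le\varphi(y_s).
\]
By the second inequality and Lemma~\ref{lem:anchor}, $f_t$ has objective value at most $\tau$ in Step~4. By the first, $1-\widehat f_t(w_t)\le2L\tau$, and $\widehat f_t(w_s)\le2L\tau$ for $s\ne t$. Apply~\eqref{eq:var} to $1-\widehat f_t$ and to $\widehat f_t$, respectively. We obtain $\epsilon|\widehat f_t|\le2L\tau$ and
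\begin{equation}\label{eq:fhat}
\big|\widehat f_t(w_s+B_s\xi)-\mathbf 1_{s=t}\big|\le2L\tau\,(1+\|\xi\|_2/\rho)\quad\text{for all }s\text{ and }\xi.
\end{equation}
Take $\xi=\xi_{s,j}$, average with the weights $H(s,j)$, and add $\epsilon|\widehat f_t|$ for the noise.
\end{proof}

\section{Recovery under Random Variability}\label{sec:random}

We now verify (C1)--(C3) under Assumption~\ref{as:random}. Let
\[
D=5(d+4)\log n,\qquad p_0=40000\,D,\qquad\Lambda=\tfrac12\log(p/p_0),
\]
and assume $p\ge8p_0$, so that $\Lambda\ge1$. The parameters are $\ell=\lceil8k/\rho^2\rceil$ and
\begin{equation}\label{eq:param}
\begin{array}{llll}
\text{case (G):}&L=\lceil8\log n/\Lambda\rceil,&\rho=\sqrt\Lambda,&q=\lceil3000De^\Lambda\rceil,\\[2pt]
\text{case (LC):}&L=\lceil40000\,n/p\rceil,&\rho=1/4,&q=\lfloor p/20\rfloor.
\end{array}
\end{equation}

\subsection{Verifying the conditions}

The first lemma is a form of the relative deviation bound of Vapnik and Chervonenkis~\cite{Vapnik}. We include the proof because our points are not identically distributed.

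\begin{lemma}\label{lem:vc}
Take at most $n$ independent random points in an affine space of dimension at most $d$, with $n\ge3$. For $G=\{\varphi<0\}$ with $\varphi$ affine, let $\nu(G)$ be the number of points in $G$, and let $\mu(G)=\E\nu(G)$. With probability at least $1-n^{-4}$, all such $G$ satisfy
\[
\nu(G)\le4\mu(G)+D,\qquad\mu(G)\le4\nu(G)+2D.
\]
\end{lemma}
\begin{proof}
Let $\nu'$ be the counts for an independent copy of the points. If some $G$ has $\nu>4\mu+D$, Markov's inequality gives $\nu>2\nu'+D$ with conditional probability at least $1/2$. If some $G$ has $\mu>4\nu+2D$, then $\mu\ge8$. Since $\mathrm{Var}\,\nu'\le\mu$, Chebyshev's inequality gives $\nu'\ge\mu/2>2\nu+D$ with conditional probability at least $1/2$. So the failure probability is at most $4\,\PP(\exists G:\nu>2\nu'+D)$.

Condition on the points, and swap each one with its copy independently with probability $1/2$. By Sauer's lemma, the sets $G$ cut out at most $(2n+1)^{d+1}$ subsets. Fix one of them, and let $s$ be the number of pairs that it splits. Then $\nu-\nu'$ is a sum of $s$ random signs, and $\nu+\nu'\ge s$. The event $\nu>2\nu'+D$ implies $\nu-\nu'>(s+2D)/3$. This is impossible for $s=0$. Otherwise, by Hoeffding's inequality, it has probability at most $e^{-(s+2D)^2/(18s)}\le e^{-4D/9}$. Finally, $4(2n+1)^{d+1}e^{-4D/9}\le n^{-4}$.
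\end{proof}

The next proof enlarges the variability slightly. A halfspace that contained no pixel can then capture only a few.

\begin{lemma}\label{lem:C1}
Under Assumptions~\ref{as:model} and~\ref{as:random}, with $p\ge8p_0$ and the parameters~\eqref{eq:param}, {\rm(C1)} holds with probability at least $1-3n^{-4}$.
\end{lemma}
\begin{proof}
Put $v_j=a_j-b_j$ and $\theta=1-1/L\ge1/2$. Apply Lemma~\ref{lem:vc} to the points $a_j$, to the reflected points $b_j-v_j$, and to the dilated points $b_j+v_j/\theta$. Let $\varphi$ be nonnegative on all $a_j$, and let $G=\{\varphi<0\}$. Then
\[
\varphi(a_j)>2\varphi(b_j)\iff b_j-v_j\in G,\qquad
\varphi(a_j)<\varphi(b_j)/L\iff b_j+v_j/\theta\in G.
\]
Let $\mu$ and $\tilde\mu$ be the expected counts for the original and the dilated points. No $a_j$ lies in $G$, so $\mu(G)\le2D$. The reflected points have the same laws as the $a_j$, so at most $9D$ of them lie in $G$.

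To bound $\tilde\mu(G)$, regard $\varphi(y)=u^\top y+c$ as fixed. Put $Y=-u^\top v_j$ and $s=\varphi(b_j)$. The contributions of $j$ to $\mu(G)$ and $\tilde\mu(G)$ are $\PP(Y>s)$ and $\PP(Y>\theta s)$. If $s\le0$ or $Y=0$, the second is at most the first. So assume $s>0$ and $Y\neq0$.

In case (G), rescale so that $Y$ has the standard Gaussian density $g$. Then $\PP(Y>\theta s)=\int_s^\infty\theta g(\theta x)\,dx$. For $0\le x\le x_0=\sqrt{2\log n}/\theta$, we have
\[
g(\theta x)/g(x)=e^{(1-\theta^2)x^2/2}\le e^{x_0^2/L}\le n^{8/L}\le e^\Lambda.
\]
The integral over $x>x_0$ is $\bar\Phi(\sqrt{2\log n})\le1/n$. Hence $\tilde\mu(G)\le2De^\Lambda+1$. The number of exceptions in (C1) is at most $9D+4(2De^\Lambda+1)+D\le15De^\Lambda\le\eta q$.

In case (LC), $Y$ is a linear image of $\xi_j$. Its density is therefore even and log-concave, hence nonincreasing on $[0,\infty)$. It follows that
\[
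\PP(\theta s<Y\le s)\le\frac{1-\theta}\theta\,\PP(0<Y\le\theta s)\le\frac1L.
\]
So $\tilde\mu(G)\le2D+n/L$. The number of exceptions is at most $18D+4n/L\le p/6000\le\eta q$.
\end{proof}

\begin{lemma}\label{lem:C2}
Under the same hypotheses, {\rm(C2)} and {\rm(C3)} hold with probability at least $1-2rn^{-4}$.
\end{lemma}
\begin{proof}
Fix $t$. Since $q,\ell\le p$, both claims are immediate if $k_t=0$. Otherwise, let $u\in\R^{k_t}$ with $\|u\|_2=1$. In case (G),
\[
\PP(u^\top\xi_{t,j}>\rho)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(\rho+x)^2/2}dx\ge\frac{e^{-\rho^2}}{\sqrt{2\pi}}\int_0^\infty e^{-x^2}dx\ge\frac{e^{-\Lambda}}3.
\]
In case (LC), this probability is at least $1/4$, because a log-concave density on $\R$ with variance one is bounded by one~\cite[Lemma~5.5]{LV}. In both cases, the expected number of $j\in\cS_t$ with $u^\top\xi_{t,j}>\rho$ is at least $4q+2D$. By Lemma~\ref{lem:vc}, with probability at least $1-n^{-4}$, there are at least $q$ such indices for every $u$. The compact convex set
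\[
\Big\{\sum_jx_j\xi_{t,j}:\ x\in\Delta_q\text{ supported on }\cS_t\Big\}
\]
then has support function at least $\rho$ in every unit direction. So it contains the ball of radius $\rho$, which gives (C2).

For (C3), choose $\lfloor p/\ell\rfloor$ disjoint subsets of $\cS_t$ of size $\ell$. Since $\ell\le128d$, there are at least $6\log n$ of them. On each one, the average of the $\xi_{t,j}$ has expected squared norm $k_t/\ell\le\rho^2/8$. So it has norm at most $\rho/2$ with probability at least $1/2$. All subsets fail with probability at most $2^{-6\log n}\le n^{-4}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:model} and~\ref{as:random} hold, with $\kappa>0$ and $p\ge8p_0$. Run Algorithm~1 with the parameters~\eqref{eq:param}, and suppose that
\[
\epsilon\le\frac{\kappa}{2\cdot10^6\,L}.
\]
With probability at least $1-1/n$, for every $N$ with $\|N\|_1\le\epsilon$, the algorithm creates exactly $r$ classes and, after renumbering them,
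\[
\min_t\,(H\widehat X)(t,t)\ge1-10^4\,\frac{L\epsilon}\kappa,\qquad
\frac1n\sum_j\|\widehat H(:,j)-H(:,j)\|_\infty\le12\Big(2+\frac{3\sqrt k}\rho\Big)\frac{L\epsilon}\kappa.
\]
In case {\rm(G)}, in addition,
\[
\max_{t,j}|\widehat H(t,j)-H(t,j)|\le12\Big(2+\frac{\sqrt k+3\sqrt{\log n}}{\sqrt\Lambda}\Big)\frac{L\epsilon}\kappa.
\]
The total size of the LPs is $n^{O(1+k/\Lambda)}\mathrm{poly}(m)$ in case {\rm(G)}, and $n^{O(k)}\mathrm{poly}(m)$ in case {\rm(LC)}.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:det} and Lemmas~\ref{lem:C1} and~\ref{lem:C2}, it remains to bound the $R_j$. They are independent, and $\E R_j^2\le k$ by convexity. By Chebyshev's inequality, their average exceeds $3\sqrt k$ with probability at most $1/(4n)$. In case (G), Gaussian concentration and a union bound give $\|\xi_{t,j}\|_2\le\sqrt k+3\sqrt{\log n}$ for all $t,j$, except with probability $n^{-2}$. None of these events involves $N$, and $(2r+3)n^{-4}+1/(4n)+n^{-2}\le1/n$.
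\end{proof}

\subsection{Discussion of the guarantees}

If $p\ge p_0^2$, then $\Lambda\ge\frac14\log p$. In case (G) we then have $L=O(\log n/\log p)$, and $\ell=O(1)$ for $k=O(\log p)$. In case (LC) we have $L=O(n/p)$. These are the bounds announced in the introduction. The total dimension of the variability may be as large as $rk$, but only $k$ enters the exponent of the running time.

\paragraph{Identifying all pure pixels}
When $p$ is a power of $n$, the factor $L$ in case (G) is a constant, although the fraction of pure pixels may tend to zero.

\begin{corollary}\label{cor:exact}
Fix $\alpha,K>0$. There is $C=C(\alpha,K)$ with the following property. Let Assumptions~\ref{as:model} and~\ref{as:random}{\rm(G)} hold, with $\kappa>0$, $p\ge\max(n^\alpha,p_0^2)$, $k\le K\log n$ and $\epsilon\le\kappa/C$. Then Algorithm~1 runs in polynomial time. With probability at least $1-1/n$, it recovers $r$, and every entry of $H$ within $C\epsilon/\kappa$.

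Suppose moreover that the columns of $H$ outside $\bigcup_t\cS_t$ have entries at most $\beta<1$, and that $\epsilon<\kappa(1-\beta)/(2C)$. On the same event,
\[
\cS_t=\{j:\ \widehat H(t,j)>(1+\beta)/2\}\quad\text{for all }t.
\]
\end{corollary}
\begin{proof}
Here $\Lambda\ge\frac\alpha4\log n$. Hence $L$, $\ell$ and $(\sqrt k+3\sqrt{\log n})/\sqrt\Lambda$ are bounded in terms of $\alpha$ and $K$, and Theorem~\ref{th:main} applies. Under the second hypothesis, the entrywise error is less than $(1-\beta)/2$.
\end{proof}

Once $\cS_t$ is known, the average of its columns is within $\epsilon$ of the average of the true pure signatures, whose law is $\mathcal N(w_t,B_tB_t^\top/p_t)$. The variance reduction described in~\cite[Corollary~1]{PLNG} thus remains available however large $B_t$ is.

\begin{remark}
Both orders in Corollary~\ref{cor:exact} are optimal even without variability. On a segment of length $\kappa$, noise of size $\epsilon$ can make a pixel of abundance $1-\epsilon/\kappa$ identical to a pure one.
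\end{remark}

\section{Limits of Recovery}\label{sec:lower}

In this section, we show that the dependence of Theorem~\ref{th:main} on $p$ is necessary, and we give evidence that its dependence on $k$ is necessary too.

\subsection{The noise level}

\begin{theorem}\label{th:noise}
There is an absolute constant $C$ such that the following holds for large $n$. Consider instances of Assumptions~\ref{as:model} and~\ref{as:random} with $m=r=2$, $k=1$ and shared variability. No estimator, even one that knows $p$ and $\epsilon$ and has unlimited time, achieves either goal below, up to renumbering, with probability at least $3/4$ on every instance.
\begin{itemize}
\item[\rm(a)] For Gaussian variability, $1\le p\le n^{1/5}$ and $\epsilon\le C\kappa\log p/\log n$: return a column stochastic $\widehat X$ with $(H\widehat X)(t,t)\ge0.99$ for $t=1,2$.
\item[\rm(b)] For uniform variability, $1\le p\le n/100$ and $\epsilon\le C\kappa p/n$: return $\widehat H$ with $\frac1n\sum_j\|\widehat H(:,j)-H(:,j)\|_\infty\le0.01$.
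\end{itemize}
\end{theorem}

For $p=1$, part (a) has $\epsilon=0$. So ordinary separability does not suffice, even without noise. For $p$ above the stated ranges, both noise levels are of order $\kappa$. They are then trivially optimal, since noise of size $\kappa/2$ can move every point of a segment to its midpoint.

\begin{proof}
Let $m_j=(\zeta_j,\zeta'_j)$, where all $2n$ coordinates are independent. They are standard Gaussian in (a) and uniform on $[-1,1]$ in (b). We give two explanations of these data.

Let $c_+$ and $c_-$ be the $p$th largest and the $p$th smallest of the $\zeta_j$. Let $\bar\zeta_j$ be the projection of $\zeta_j$ onto $[c_-,c_+]$. The first explanation has
\[
w_1=(c_+,0),\quad w_2=(c_-,0),\quad H(1,j)=\frac{\bar\zeta_j-c_-}{c_+-c_-},\quad N(:,j)=(\zeta_j-\bar\zeta_j,0),
\]
and shared variability $(0,\zeta'_j)$. Conditionally on the $\zeta_j$, it satisfies both assumptions, with $\kappa=c_+-c_-$. The second explanation exchanges the two coordinates. Denote its abundances by $H'$.

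We first bound the noise. In (a), $\min(c_+,-c_-)\ge\sqrt{1.5\log n}$ with probability $1-o(1)$, because $n\bar\Phi(\sqrt{1.5\log n})=n^{1/4-o(1)}$. By Markov's inequality and a union bound, with probability at least $0.99$ we have $\bar\Phi(c_+)\le200p/n$ and $\bar\Phi(\max_j\zeta_j)\ge1/(200n)$. Since $-(\log\bar\Phi)'(x)\ge x$, this gives
\[
\max_j\zeta_j-c_+\le\log(40000p)/c_+.
\]
The same holds at the other end, and the noise is zero for $p=1$. So we may take $\epsilon=17\log p/\sqrt{\log n}$. In (b), $\min(c_+,-c_-)\ge0.96$ with probability $1-o(1)$, and $\E(1-c_+)=\E(1+c_-)=2p/(n+1)$. So we may take $\epsilon=200p/n$.

In both cases, the first explanation satisfies the required noise bound on an event of probability at least $0.97$ that depends only on the $\zeta_j$. An estimator as in the statement would succeed for this explanation with probability at least $0.72$, and likewise for the second. It would then succeed for both with probability at least $0.44$. We show that this has probability $o(1)$.

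In (a), suppose that the estimator succeeds for both. Then the first column $x$ of $\widehat X$ satisfies $H(t,:)x\ge0.99$ and $H'(t',:)x\ge0.99$ for some $t,t'$. Hence some $j$ has $H(t,j)\ge0.98$ and $H'(t',j)\ge0.98$. With probability $1-o(1)$, all columns satisfy $\|m_i\|_2^2\le2.1\log n$, and the lower bound $\sqrt{1.5\log n}$ holds for all four endpoints. On this event,
\[
\min(|\zeta_j|,|\zeta'_j|)\ge(0.98\sqrt{1.5}-0.02\sqrt{2.1})\sqrt{\log n}>1.1\sqrt{\log n},
\]
which contradicts $\|m_j\|_2^2\le2.1\log n$.

In (b), with probability $1-o(1)$, $H(1,j)$ and $H'(1,j)$ are within $0.02$ of $(1+\zeta_j)/2$ and $(1+\zeta'_j)/2$ for all $j$. By the law of large numbers, the mean distance between $H$ and $H'$ is at least $1/3-0.04-o(1)$ under either numbering. No $\widehat H$ is within $0.01$ of both.
\end{proof}

\subsection{The dimension of the variability}

For $p\ge\max(n^\alpha,p_0^2)$ with $\alpha$ fixed, Algorithm~1 takes time $2^{O(k)}\mathrm{poly}(m,n)$ in case (G). We compare this with \emph{statistical query} (SQ) algorithms. Such an algorithm accesses a distribution by choosing functions with values in $[-1,1]$ and receiving their expectations up to a given tolerance. The proof below adapts the quadrature construction of Diakonikolas, Kane and Stewart~\cite{DKS} and the counting argument of~\cite{FGRVX}. The additional observation is that the two outermost quadrature nodes supply enough pure pixels.

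\begin{theorem}\label{th:sq}
Fix $\alpha\in(0,1)$ and $\lambda>0$. There is $c>0$ such that, for large $n$ and $1\le k\le n^{\alpha/3}$, there are distributions $P_u$, indexed by the Euclidean unit vectors $u\in\R^{k+1}$, with the following properties.
\begin{itemize}
\item[\rm(a)] With probability $1-o(1)$, $n$ samples from $P_u$ form an instance with shared Gaussian variability, $r=2$, $p=\lceil n^\alpha\rceil$, $\kappa\ge1$ and $\epsilon=n^{-1/2}$, from which Algorithm~1 yields a unit vector $\widehat u$ with $|\widehat u^\top u|\ge0.9$.
\item[\rm(b)] An SQ algorithm with tolerance $n^{-\lambda}$ that finds such a $\widehat u$ with probability at least $2/3$ for every $u$ needs at least $(e^{ck}-3)/(3n^{3+2\lambda})$ queries.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\psi_i$ be the orthonormal Hermite polynomials for the standard Gaussian law, and let $\nu=\lfloor\frac{1-\alpha}3\log n\rfloor$. Let $Z$ follow the Gauss--Hermite quadrature law with $\nu$ nodes. We use the following classical facts~\cite{Szego}. The law of $Z$ is symmetric, $\E\psi_i(Z)=0$ for $1\le i<2\nu$, the nodes lie in $[-2\sqrt\nu,2\sqrt\nu]$, and a node $x$ has mass $1/\sum_{i<\nu}\psi_i(x)^2$. We also use Cram\'er's inequality in the form $\psi_i(x)^2\le2e^{x^2/2}$~\cite[22.14.17]{AS}. It follows that $\psi_i(Z)^2\le2e^{2\nu}$, and that each node has mass at least $e^{-2\nu}/(2\nu)$.

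Put $\sigma=1/n$, and let $P_u$ be the law of
\[
\big(\sqrt{1-\sigma^2}\,Z+\sigma G\big)u+(I-uu^\top)G',
\]
where $G\in\R$ and $G'\in\R^{k+1}$ are standard Gaussian and $Z,G,G'$ are independent.

(a) Let $x_{\max}\ge1$ be the largest node, and let $w_1=-w_2=\sqrt{1-\sigma^2}\,x_{\max}u$. Regard $Z$ as determining the abundances, $\sigma Gu$ as noise, and the last term as shared variability. Then $\kappa\ge1$. The expected number of pure pixels of each material is at least $n^{\alpha+(1-\alpha)/3}/(2\nu)$. So, with probability $1-o(1)$, there are at least $\lceil n^\alpha\rceil$ of them and $\|N\|_1\le3\sqrt{(k+1)\log n}/n\le n^{-1/2}$.

Conditionally on the values of $Z$ and $G$, Theorem~\ref{th:main} applies with $d=k+1$ and $L=O(1)$. By~\eqref{eq:fhat}, the gradient of $\widehat f_1$ has a component of size at least $(1-o(1))/(4\sqrt\nu)$ along $u$, and a component of Euclidean norm $O(n^{-1/2})$ orthogonal to $u$. Normalizing it gives $\widehat u$.

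(b) By Mehler's formula, the density of $P_u$ with respect to $P_0=\mathcal N(0,I)$ is $1+\chi_u$, where
\[
\chi_u(y)=\sum_{i\ge2\nu}c_i\psi_i(u^\top y),\qquad c_i=(1-\sigma^2)^{i/2}\,\E\psi_i(Z).
\]
Here $\sum_ic_i^2\le2e^{2\nu}/\sigma^2\le n^3$. In $L^2(P_0)$, therefore,
\[
|\langle\chi_u,\chi_{u'}\rangle|=\Big|\sum_{i\ge2\nu}c_i^2(u^\top u')^i\Big|\le n^3|u^\top u'|^{2\nu}.
\]
Choose $\theta\in(0,1/2]$, depending only on $\alpha$ and $\lambda$, with $n^3\theta^{2\nu}\le n^{-2\lambda}/2$ for large $n$. Put $c=\theta^2/4$. Two random unit vectors have $|u^\top u'|>\theta$ with probability at most $2e^{-\theta^2k/2}$. Hence there is a set $U$ of $\lfloor e^{ck}\rfloor$ unit vectors with pairwise inner products at most $\theta$ in absolute value.

Fix a query, and suppose that its expectations under $P_u$ and $P_0$ differ by more than $n^{-\lambda}$ for $s$ vectors $u\in U$. Summing these differences with the appropriate signs and using the Cauchy--Schwarz inequality, we get
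\[
s^2n^{-2\lambda}\le\Big\|\sum\pm\chi_u\Big\|_{L^2(P_0)}^2\le sn^3+s^2n^{-2\lambda}/2.
\]
So $s\le2n^{3+2\lambda}$. Let the oracle return the expectation under $P_0$ whenever this is allowed, and fix the random choices of an algorithm that makes at most $T$ queries. It produces the same output for all but $2Tn^{3+2\lambda}$ vectors of $U$. That output is correct for at most one of them, since two correct vectors would satisfy $|u^\top u'|\ge2(0.9)^2-1>\theta$. Averaging over $U$ and the random choices gives $2Tn^{3+2\lambda}+1\ge\frac23|U|$.
\end{proof}

Thus SQ algorithms need superpolynomially many queries as soon as $k/\log n\to\infty$, while Algorithm~1 is polynomial for $k=O(\log n)$. The lower bound concerns the SQ model only, and does not rule out every efficient algorithm.

\section{Conclusion}

We showed that repeated pure pixels make it possible to unmix data under low-rank Gaussian or symmetric log-concave variability of any amplitude, provided the subspaces of the materials are separated. One pure pixel per material is not enough. Once $p\ge C(d\log n)^2$, the largest noise level that can be handled in the worst case is of order $\kappa\log p/\log n$ for Gaussian variability. For symmetric log-concave variability of bounded dimension it is of order $\kappa p/n$. Linear programming attains both.

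The constants in our proofs are large, and we have not tested the algorithm numerically. A practical version would need smaller constants and fewer LPs. Two theoretical questions also remain. Our lower bounds use shared variability, so more noise may be admissible when the materials are known to vary independently. We also assumed that $H$ is column stochastic, which excludes an unknown illumination factor in each pixel.

\end{document}
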